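# Gram Transport without a Floor: Sharp Entropy Dissipation for Bayesian Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gram transport samples a posterior over low-rank factors by preconditioning each factor with a function of the other's Gram matrix. It is known to preserve the posterior provided it does not explode, and its known convergence rate is proportional to a spectral floor $\varepsilon$. We remove the nonexplosion hypothesis and determine the optimal decay rate of every power divergence between $\chi^2$ and relative entropy. One formula covers all floors $\varepsilon\ge0$ and saturation levels $c\le\infty$, whenever the rank is below the width by a logarithmic factor. It is sharp up to absolute constants for the Gaussian prior, and up to a further factor $e^\beta$ for a bounded loss at inverse temperature $\beta$. The spectral gap survives removal of the floor. From a Gaussian warm start in wide layers, the ceiling $\varepsilon+c$ replaces the floor in the entropy rate. Without saturation, the worst-case entropy rate depends on a small floor only logarithmically. The main tool is a Hardy inequality for Gaussian matrices.

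## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen network through updates $BA$ of small rank (Hu et al., 2022). Bayesian versions place a distribution on the factors to quantify uncertainty (Yang et al., 2024). Sampling such a distribution calls for dynamics that respect the bilinear structure and approach equilibrium at a known speed.

Anonymous (2026) introduced FB-LoRA, a Langevin diffusion whose mobility applies $f(s)=\varepsilon+s/(1+s/c)$ to the opposite factor's Gram matrix. Their Theorem 1 shows that, if the process does not explode, it is reversible for the posterior $\pi$ and dissipates relative entropy. In proving their Theorem 3, they bound the mobility below by $\varepsilon I$ and obtain

$$\mathrm{KL}(q_t\|\pi)\le \exp(-2e^{-\beta}\lambda\varepsilon t)\,\mathrm{KL}(q_0\|\pi),\tag{1}$$

where $\lambda$ is the prior precision. This estimate discards the Gram term. It also vanishes as $\varepsilon\to0$, although lowering $\varepsilon$ strengthens the preference for dominant singular modes that motivates the method.

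We determine the speed that the Gram term provides. A direction in which $B$ is small obstructs the motion of $A$. However, $B$ moves under the Gram matrix of $A$, and high-dimensional noise pushes it away from singular matrices. We make three contributions.

- **Unconditional posterior preservation.** The diffusion is nonexplosive for every bounded $C^2$ loss. The result extends to $c=\infty$ and, for almost every initial state, to $\varepsilon=0$.
- **Sharp dissipation rates.** We prove matching upper and lower bounds in the floor, saturation, prior precision, layer shapes, and order of the divergence.
- **Floor-free convergence from a warm start.** For wide layers and the FB-LoRA initialization, $\varepsilon$ in Equation (1) can be replaced by $(1-o(1))(\varepsilon+c)$, at the cost of a prefactor $2e$.

## 2 Related Work

**State-dependent Langevin dynamics.** Girolami & Calderhead (2011) and Ma et al. (2015) describe position-dependent diffusions with a prescribed invariant law. The opposite-factor mobility, its vanishing divergence, and the target studied here are due to Anonymous (2026). Falk et al. (2026) prove entropy decay for bounded, uniformly elliptic mobilities under an assumed preconditioned log-Sobolev inequality. Cui et al. (2024) and Lelièvre et al. (2024) optimize the spectral gap over mobilities. We compute the rates of a given mobility that may degenerate. To our knowledge, Equation (1) is the best earlier rate for it.

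**Functional inequalities.** The inequalities of Beckner (1989) and Latała & Oleszkiewicz (2000) interpolate between the Poincaré and log-Sobolev inequalities. Their equivalence with divergence decay and their stability under bounded perturbations are classical (Holley & Stroock, 1987; Chafaï, 2004). Cattiaux et al. (2007) study entropy convergence when the log-Sobolev inequality fails. We use this framework, and our contribution is the evaluation of the constants for Gram transport.

**Degenerate dynamics.** Hardy inequalities are a standard tool for Grushin operators (Robinson & Sikora, 2008; D'Ancona et al., 2014). Our separation of mobile and blocked states follows the Lyapunov method of Bakry et al. (2008) and resembles block arguments for kinetically constrained models (Cancrini et al., 2008). The divergence formula in Lemma 1 belongs to the Stein calculus of matrix shrinkage (Efron & Morris, 1972; Matsuda & Strawderman, 2022). The additional difficulty here is that both blocks degenerate, through Gram matrices that need not commute.

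## 3 Method: Sharp Dissipation for Gram Transport

We first establish the process and identify its relaxation times. We then evaluate these times and apply them to warm starts.

### 3.1 Joint posterior and unconditional transport

Let $\theta\in\mathbb R^d$ collect factors $B_\ell\in\mathbb R^{m_\ell\times r_\ell}$ and $A_\ell\in\mathbb R^{r_\ell\times n_\ell}$ for $\ell=1,\dots,L$. Write $k_\ell=\min(m_\ell,n_\ell)\ge r_\ell\ge1$ and $K_\ell=\max(m_\ell,n_\ell)$. Given $\beta,\lambda>0$ and a $C^2$ risk $0\le\widehat R\le1$, set

$$P=\mathcal N(0,\lambda^{-1}I),\qquad \pi=Z^{-1}e^{-\beta\widehat R}P,\qquad U=\beta\widehat R+\tfrac\lambda2\|\theta\|^2 .$$

Matrix norms are Frobenius norms unless marked otherwise. We allow $\varepsilon\in[0,\infty)$ and $c\in(0,\infty]$ in $f$. In each layer, the mobility is $M[V_A,V_B]=(f(B^\top B)V_A,\;V_Bf(AA^\top))$. Gram transport is the diffusion

$$d\theta_t=-M\nabla U\,dt+\sqrt2\,M^{1/2}d\mathcal W_t .\tag{2}$$

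For $H\in[1,\infty)$ and $h=dq/d\pi$, define $D_H(q\|\pi)=H(\mathbb E_\pi h^{1+1/H}-1)$. Thus $D_1=\chi^2$, and we put $D_\infty=\mathrm{KL}$. For a probability measure $\mu$ and $p=2H/(H+1)$, let

$$J_H(g)=\frac{\|g\|_{L^2(\mu)}^2-\|g\|_{L^p(\mu)}^2}{2-p},\qquad J_\infty(g)=\tfrac12\mathrm{Ent}_\mu(g^2),\qquad \mathcal E(g)=\mathbb E_\mu\langle\nabla g,M\nabla g\rangle,$$

where $\mathrm{Ent}(u)=\mathbb E[u\log(u/\mathbb Eu)]$. The *relaxation time* $\tau_H(\mu)\in(0,\infty]$ is the least $\tau$ such that $J_H(g)\le\tau\,\mathcal E(g)$ for all bounded Lipschitz $g$. In particular, $1/\tau_1$ is the spectral gap.

**Theorem 1** (Unconditional posterior preservation)**.** *Equation (2) is nonexplosive from almost every initial state, and from every initial state if $\varepsilon>0$. It is reversible with respect to $\pi$. For every $H\in[1,\infty]$ and every initial law $q_0\ll\pi$, the law $q_t$ of $\theta_t$ satisfies*

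$$D_H(q_t\|\pi)\le e^{-2t/\tau_H(\pi)}D_H(q_0\|\pi).\tag{3}$$

*No smaller constant can replace $\tau_H(\pi)$.*

The proof is a standard Dirichlet-form argument and needs no growth condition on $\nabla\widehat R$ (Appendix A.2). When $\varepsilon=0$ the origin is absorbing, so convergence requires some restriction on $q_0$.

### 3.2 Sharp relaxation times

With the conventions $1/0=\infty$ and $H/c=0$ whenever $c=\infty$, define

$$\Theta_H=\max_\ell\ \min\left\{\frac1{\lambda\varepsilon},\ \ \frac1{\lambda c}+\frac1{k_\ell}\left[1+\sqrt{\frac H{\lambda c}}+\min\left\{\log\Big(e+\frac{k_\ell}{\lambda\varepsilon}\Big),\frac H{K_\ell}\right\}\right]\right\}.$$

**Theorem 2** (Sharp dissipation rates)**.** *Assume that every layer satisfies*

$$k_\ell\ge2r_\ell\log(m_\ell+n_\ell).\tag{4}$$

*There is an absolute constant $C$ such that, for all $H\in[1,\infty]$,*

$$C^{-1}\Theta_H\le\tau_H(P)\le C\Theta_H,\qquad e^{-\beta}\tau_H(P)\le\tau_H(\pi)\le e^{\beta}\tau_H(P).\tag{5}$$

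*For $H<\infty$, moreover,*

$$0\le\tau_H(P)-\frac1{\lambda(\varepsilon+c)}\le\max_\ell\frac C{k_\ell}\left[1+\sqrt{\frac H{\lambda c}}+\frac H{K_\ell}\right].\tag{6}$$

*If $c<\infty$, then $\tau_\infty(P)=1/(\lambda\varepsilon)$ exactly.*

The formula records three obstructions. The term $1/(\lambda c)+1/k_\ell$ reflects the mobility at a typical state. The square root comes from states where one factor is small and the other is too large for its saturated mobility to compensate. The last term comes from both factors collapsing in the same latent direction. Appendices A.3–A.4 prove that there are no further obstructions, and Appendix A.5 realizes all three.

With $k=\min_\ell k_\ell$, the endpoint rates are as follows.

| Divergence | Saturation | Rate from $M\succeq\varepsilon I$ | Optimal rate $1/\tau_H(P)$ |
|---|---|---|---|
| $\chi^2$ | $c\le\infty$ | $\lambda\varepsilon$ | $\asymp\lambda\varepsilon+\min(\lambda c,k)$ |
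| KL | $c=\infty$ | $\lambda\varepsilon$ | $\asymp\lambda\varepsilon+k/\log(e+k/(\lambda\varepsilon))$ |
| KL | $c<\infty$ | $\lambda\varepsilon$ | $\lambda\varepsilon$ |

Since $\pi=P$ for a constant loss, these rates occur within the model. Other losses can force the factor $e^\beta$.

**Proposition 1** (Dependence on temperature)**.** *For $c<\infty$, the supremum of $\tau_1(\pi)$ over smooth $[0,1]$-valued risks depending only on $(B_\ell A_\ell)_\ell$ is at least $e^\beta/(96\lambda(\varepsilon+c))$.*

### 3.3 Entropy decay from a warm start

The last row of the table shows that, under saturation, an estimate of the form (1) valid for all initial laws cannot avoid the floor. The initial laws responsible have very large density ratios. Bounding this ratio gives access to the faster rates at finite $H$.

**Corollary 1** (Floor-free entropy decay)**.** *Assume Equation (4). If $q_0\le e^H\pi$ with $1\le H<\infty$, then*

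$$\mathrm{KL}(q_t\|\pi)\le2e\,\exp\!\big(-2e^{-\beta}t/\tau_H(P)\big)\,\mathrm{KL}(q_0\|\pi).\tag{7}$$

*For $q_0=\mathcal N(\widehat\theta,s_0^2I)$ with $U(\widehat\theta)\le U(0)$ and $\lambda s_0^2\le\frac12$, one may take $H=1+3\beta+\frac d2\log\frac1{\lambda s_0^2}$.*

This covers the Gaussian perturbation of a MAP point used by FB-LoRA. Let all widths grow proportionally, with the other parameters fixed and $c<\infty$. Then $H=O(k)$, and Equation (6) gives

$$1/\tau_H(P)=\big(1-O(k^{-1/2})\big)\,\lambda(\varepsilon+c).$$

The exponent in Equation (7) therefore exceeds that in Equation (1) by a factor tending to $1+c/\varepsilon$, and it stays positive at $\varepsilon=0$. Appendix A.6 proves the corollary and the proposition.

## 4 Conclusion

Gram transport preserves its posterior without a nonexplosion hypothesis, and its relaxation times follow one explicit formula. A floor is unnecessary for a spectral gap or for exponential entropy decay from a warm start. Uniform entropy decay over all initial laws does require a floor, with linear dependence under saturation and logarithmic dependence without it.

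The results concern continuous time and leave discretization error untouched. Equation (4) holds for the rank-6 and rank-16 experiments of Anonymous (2026), but our constants are too large to certify running times at those sizes. For ranks violating Equation (4), Theorem 1 and the lower bounds remain valid, while a matching upper bound is open.

## References

Anonymous. FB-LoRA: Divergence-free Gram transport for joint Bayesian low-rank adaptation. Submission to ICLR 2027, 2026.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 81, 1981.

D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 13, 2008.

W. Beckner. A generalized Poincaré inequality for Gaussian measures. *Proc. Amer. Math. Soc.*, 105, 1989.

N. Cancrini, F. Martinelli, C. Roberto, and C. Toninelli. Kinetically constrained spin models. *Probab. Theory Related Fields*, 140, 2008.

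P. Cattiaux, I. Gentil, and A. Guillin. Weak logarithmic Sobolev inequalities and entropic convergence. *Probab. Theory Related Fields*, 139, 2007.

D. Chafaï. Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.*, 44, 2004.

T. Cui, X. Tong, and O. Zahm. Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554, 2024.

P. D'Ancona, P. Maheux, and V. Pierfelice. Log-Sobolev inequalities for semi-direct product operators and applications. arXiv:1412.1627, 2014.

B. Efron and C. Morris. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 59, 1972.

A. Falk, L. Nagler, A. Habring, and T. Pock. Time-inhomogeneous preconditioned Langevin dynamics. arXiv:2605.06091, 2026.

M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 2nd edition, 2011.

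M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *J. R. Stat. Soc. B*, 73, 2011.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

R. Latała and K. Oleszkiewicz. Between Sobolev and Poincaré. In *Geometric Aspects of Functional Analysis*, 2000. arXiv:math/0003043.

T. Lelièvre, G. A. Pavliotis, G. Robin, R. Santet, and G. Stoltz. Optimizing the diffusion coefficient of overdamped Langevin dynamics. arXiv:2404.12087, 2024.

Y.-A. Ma, T. Chen, and E. B. Fox. A complete recipe for stochastic gradient MCMC. In *NeurIPS*, 2015.

T. Matsuda and W. E. Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika*, 109, 2022.

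B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 44, 2016.

D. W. Robinson and A. Sikora. Analysis of degenerate elliptic operators of Grušin type. *Math. Z.*, 260, 2008.

A. X. Yang, M. Robeyns, X. Wang, and L. Aitchison. Bayesian low-rank adaptation for large language models. In *ICLR*, 2024.

## A Appendix

### A.1 Standard inequalities and reductions

Throughout, $C$ denotes an absolute constant that may change between lines. Test functions are bounded and Lipschitz unless specified, and $\tilde g=g-\mathbb Eg$. We use five known facts, whose cases $H=\infty$ follow by taking limits.

- **(F1)** For a standard Gaussian measure, $J_H(g)\le\mathbb E\|\nabla g\|^2$ (Gross, 1975; Beckner, 1989).
- **(F2)** For a product measure, $J_H(g)\le\sum_i\mathbb EJ_H^{(i)}(g)$, where $J_H^{(i)}$ acts on block $i$ with the others fixed (Latała & Oleszkiewicz, 2000, Corollary 4).
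- **(F3)** $J_H(g)\le\mathrm{Ent}(g^2)$ (Latała & Oleszkiewicz, 2000, Lemma 1). Also $J_H(g)\le H\,\mathrm{Var}(g)$ for finite $H$, since $\|g\|_p\ge|\mathbb Eg|$ and $2-p\ge1/H$.
- **(F4)** If $g^2=g_1^2+g_2^2$, then $J_H(g)\le J_H(g_1)+J_H(g_2)$, by the reverse Minkowski inequality in $L^{p/2}$.
- **(F5)** $J_H(g)\le J_H(\tilde g)+\mathrm{Var}(g)$. This form of Rothaus's lemma follows from $\|g\|_p^2\ge(\mathbb Eg)^2+(p-1)\|\tilde g\|_p^2$ (Ricard & Xu, 2016, Theorem 1).

**From the posterior to the prior.** With $\Phi(u)=u^{2/p}$,

$$(2-p)J_H(g)=\inf_{u>0}\mathbb E\big[\Phi(|g|^p)-\Phi(u)-\Phi'(u)(|g|^p-u)\big].$$

The same formula with $p=2$ and $\Phi(u)=u\log u$ on the right represents $\mathrm{Ent}(g^2)$. The integrands are nonnegative, and $e^{-\beta}\le Z\,d\pi/dP\le1$. Comparing both $J_H$ and $\mathcal E$ under the two measures gives the second part of Equation (5). This is the Holley–Stroock argument.

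**From several layers to one.** By (F2) and by testing functions of a single layer, $\tau_H(P)$ is the maximum of the single-layer relaxation times. The substitution $\theta\mapsto\sqrt\lambda\,\theta$ replaces $(\lambda,\varepsilon,c)$ by $(1,\lambda\varepsilon,\lambda c)$. The form is also symmetric in $B$ and $A^\top$. For Theorem 2 we may therefore take one layer, $\lambda=1$, and $m\le n$.

### A.2 Proof of Theorem 1

**Construction and nonexplosion.** The drift is locally Lipschitz. Write $f(B^\top B)^{1/2}=\varphi(|B|)$, where $|B|=(B^\top B)^{1/2}$ and $\varphi(x)=f(x^2)^{1/2}$. The scalar function $\varphi$ is $1$-Lipschitz, so it is $1$-Lipschitz on symmetric matrices in Frobenius norm. Moreover, $\||B|-|B'|\|\le\sqrt2\|B-B'\|$ (Araki & Yamagami, 1981). The same holds for $A^\top$. Hence Equation (2) has a pathwise unique solution up to its explosion time $\zeta>0$.

Each block of $M$ is independent of the coordinates it acts on, so $\operatorname{div}M=0$. The generator on $C_c^\infty$ is thus the symmetric operator $\mathcal Lg=\pi^{-1}\nabla\cdot(\pi M\nabla g)$. The closure of $(\mathcal E,C_c^\infty)$ in $L^2(\pi)$ is a regular, strongly local Dirichlet form. Since $\|M(\theta)\|_{\rm op}\le\varepsilon+\|\theta\|^2$, cutoff and mollification show that its domain contains every locally Lipschitz $g\in L^2(\pi)$ of finite energy. In particular it contains $1$, with $\mathcal E(1)=0$, so its semigroup satisfies $e^{t\mathcal L}1=1$.

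Every such form is associated with a $\pi$-symmetric diffusion (Fukushima et al., 2011, Theorems 7.2.1–7.2.2). From almost every state, this diffusion has infinite lifetime and solves the martingale problem for $\mathcal L$. By uniqueness it has the law of Equation (2). This proves reversibility and nonexplosion almost everywhere.

If $\varepsilon>0$, ellipticity makes the law of $\theta_s$ on $\{s<\zeta\}$ absolutely continuous for every initial state and every $s>0$. The Markov property gives $\mathbb P(s<\zeta<\infty)=0$. Letting $s\downarrow0$ proves nonexplosion everywhere.

**Dissipation.** The inequality $J_H\le\tau_H\mathcal E$ extends to the form domain by density and lower semicontinuity. Put $\delta=1/H$ and $h_t=dq_t/d\pi=e^{t\mathcal L}h_0$. If $h_0$ is bounded above and away from zero, so is $h_t$. With $g_t=h_t^{(1+\delta)/2}$, the chain rule gives, for $t>0$,

$$D_H(q_t\|\pi)=\frac2{1+\delta}J_H(g_t),\qquad\frac d{dt}D_H(q_t\|\pi)=-\frac4{1+\delta}\mathcal E(g_t).$$

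Gronwall's inequality yields Equation (3). For general $h_0$ of finite divergence, clip it to $[1/N,N]$ and normalize. The initial divergences converge by dominated convergence, and $D_H$ is lower semicontinuous in $L^1(\pi)$.

Conversely, suppose Equation (3) holds with a constant $\tau$. Differentiating at zero gives $J_H(g)\le\tau\mathcal E(g)$ for every positive smooth $g$ that is constant outside a compact set. Such functions are dense among the nonnegative elements of the form domain. Replacing $g$ by $|g|$ changes neither side, so $\tau\ge\tau_H(\pi)$. □

### A.3 A Hardy inequality for Gaussian matrices

For $b,\kappa>0$, define

$$\chi_b(s)=\min\{1,(b/s)^\kappa\},\qquad\omega_b(s)=\chi_b(s)/\max\{s,b\}.$$

**Lemma 1.** *Let $Y$ be a standard Gaussian $\nu\times r$ matrix with $(r+1)(1+\kappa)\le5\nu/8$, and let $S=Y^\top Y$. For every fixed $r\times r$ matrix $W\succeq0$,*

$$64\,\mathbb E\|(\nabla g)W^{1/2}\|^2\ge\mathbb E\,g^2\Big\{\nu^2\operatorname{tr}\big(WS^{-1}\chi_b(S)\big)-8\nu\operatorname{tr}(W)\big[\kappa\operatorname{tr}\omega_b(S)+\chi_b(\nu/8)\big]\Big\}.$$

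*Proof.* Drop the subscript $b$. Set $\alpha=\nu/8$, $\psi(s)=\chi(s)/s$, and $V=Y\psi(S)$. Write $\psi[s,s']$ for the divided difference, with $\psi[s,s]=\psi'(s)$. The function $\omega$ is nonincreasing, and $|\chi'|\le\kappa\omega\le\kappa\psi$. Hence

$$s'\psi[s,s']=\chi[s,s']-\psi(s),\qquad|\chi[s,s']|\le\kappa\max\{\omega(s),\omega(s')\}.\tag{8}$$

Expanding $\mathbb E\|(\nabla g+\alpha gV)W^{1/2}\|^2\ge0$ and integrating by parts gives

$$\mathbb E\|(\nabla g)W^{1/2}\|^2\ge\alpha\,\mathbb E\,g^2\big[\operatorname{div}(VW)-\langle Y,VW\rangle-\alpha\|VW^{1/2}\|^2\big].\tag{9}$$

To justify this step, note that $V$ is locally Lipschitz on the full-rank matrices, and almost every coordinate line stays in that set. By Equation (8), $\|V\|^2$ and the derivatives of $V$ are bounded by a multiple of $\operatorname{tr}S^{-1}$. This is integrable because $\nu\ge r+2$.

To compute the divergence at a point, choose orthonormal bases in which $Y_{ii}=\sqrt{s_i}$ and all other entries vanish. Almost surely no $s_i$ equals $b$. Varying $Y_{ji}$ changes $S$ at rate $\sqrt{s_j}(e_ie_j^\top+e_je_i^\top)$ if $j\le r$, and at rate zero otherwise. The derivative of $\psi(S)$ multiplies entry $(i,j)$ by $\psi[s_i,s_j]$. Therefore

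$$\operatorname{div}(VW)=\sum_iW_{ii}\Big[\nu\psi(s_i)+s_i\psi'(s_i)+\sum_{j=1}^rs_j\psi[s_i,s_j]\Big].$$

By Equation (8), the bracket is at least

$$\big(\nu-(r+1)(1+\kappa)\big)\psi(s_i)-\kappa\operatorname{tr}\omega(S)\ \ge\ 3\alpha\psi(s_i)-\kappa\operatorname{tr}\omega(S).$$

Finally, $\|VW^{1/2}\|^2\le\sum_iW_{ii}\psi(s_i)$ and $\langle Y,VW\rangle=\sum_iW_{ii}\chi(s_i)$, where $\chi(s)\le\alpha\psi(s)+\chi(\alpha)$. Substitution in Equation (9) proves the lemma. □

### A.4 Proof of Theorem 2: upper bounds

**Parameters.** We use the reductions of Appendix A.1. Equation (4) implies $m\ge5$ and $m\ge4r$. Fix

$$\kappa=\frac m{32r},\qquad a=\frac{n^{-5/\kappa}}{32}.$$

Since $\kappa\ge(\log n)/16$, the number $a$ lies between the absolute constants $e^{-80}/32$ and $1/32$. Lemma 1 applies to both $B$ and $A^\top$, because $(r+1)(1+\kappa)\le m/4+m/5+m/16$.

Put $G(s)=\min(s,c)$, $w_B=G(am)$, and $w_A=G(an)$. Then

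$$\tfrac12G\le f\le\varepsilon+G,\qquad w_B\le w_A\le\frac nmw_B,\qquad\frac1{f(s)}\le\frac1{\varepsilon+c}+\frac1s.\tag{10}$$

Let $(s_i,u_i)$ and $(t_j,v_j)$ be the eigenvalues and orthonormal eigenvectors of $S=B^\top B$ and $T=AA^\top$. For $0<\sigma\le am$, let $N_B$ and $N_A$ count the eigenvalues of $S$ and $T$ below $\sigma$. Define

$$\rho(\sigma)=\frac\sigma{m^2w_A}+\frac1{mn}\ \le\ \frac\sigma{m^2c}+\frac2{mn}.\tag{11}$$

**Counting weak directions.** We first show that placing mass on small Gram eigenvalues costs energy, even without a floor.

**Lemma 2.** *For $0<\sigma\le am$,*

$$\mathbb E\,g^2(N_A+N_B)\le\rho(\sigma)\big[512\,\mathcal E(g)+16n^{-3}w_B\,\mathbb Eg^2\big].$$

*Proof.* Apply Lemma 1 to $B$ given $A$, with $b=am$ and the spectral truncation $W=\min(T,w_A)\preceq2f(T)$. Apply it also to $A^\top$ given $B$, with $b=an$ and $W=\min(S,w_B)$. Define

$$Q(s,t)=m^2\min(t,w_A)\frac{\chi_{am}(s)}s+n^2\min(s,w_B)\frac{\chi_{an}(t)}t.$$

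The weights $o_{ij}=\langle u_i,v_j\rangle^2$ form a doubly stochastic matrix. Also $8r\kappa=m/4$ and $8r(mw_A+nw_B)(8a)^\kappa\le4n^{-3}w_B$. Adding the two inequalities gives

$$128\,\mathcal E(g)+\frac{4w_B}{n^3}\mathbb Eg^2\ge\mathbb E\,g^2\sum_{i,j}o_{ij}\Big[Q(s_i,t_j)-\frac{m^2w_A}4\omega_{am}(s_i)-\frac{mnw_B}4\omega_{an}(t_j)\Big].\tag{12}$$

It remains to compare scalars. We have

$$Q\ge mn\quad\text{if }t\le w_A,\qquad Q\ge m^2w_A\chi_{am}(s)/s\quad\text{if }t>w_A.\tag{13}$$

The second bound is immediate. For the first, if $s\ge w_B$, the second term of $Q$ is at least $n^2w_B/w_A\ge mn$. If $s<w_B$, then $Q=m^2t/s+n^2s/t\ge2mn$. Three consequences follow.

1. $Q\ge m^2w_A\omega_{am}(s)$. Indeed, the right side is at most both lower bounds in Equation (13).
2. $Q\ge mnw_B\omega_{an}(t)$. For $s\ge w_B$, use the second term of $Q$. For $s<w_B$, Equation (13) gives $Q\ge m^2$, while the right side is at most $m^2$.
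3. $Q\ge1/\rho(\sigma)$ whenever $\min(s,t)<\sigma$. Equation (13) covers the cases $s<\sigma$ and $t\le w_A$. Otherwise $s\ge\sigma>t>w_A\ge w_B$, and $Q\ge n^2w_B/\sigma\ge m^2w_A/\sigma$.

The bracket in Equation (12) is thus at least $Q(s_i,t_j)/2\ge(\mathbf 1_{s_i<\sigma}+\mathbf 1_{t_j<\sigma})/(4\rho(\sigma))$. Summing against $o_{ij}$ completes the proof. □

**The spectral gap and the first bound.** Apply (F2) to the blocks $A$ and $B$. Given $B$, use (F1) and $f(S)\succeq f(\sigma)I$ if $N_B=0$, and use the variance bound in (F3) otherwise. Treat the other block in the same way. For $H<\infty$, this gives

$$J_H(g)\le\frac{\mathcal E(g)}{f(\sigma)}+H\,\mathbb E\,\tilde g^2(N_A+N_B).\tag{14}$$

Take $H=1$ and $\sigma=am$. Since $w_B\rho(am)\le1$ and $16n^{-3}<1/2$, Lemma 2 yields $w_B\mathrm{Var}(g)\le1028\,\mathcal E(g)$. By (F1), also $\varepsilon\,\mathrm{Var}(g)\le\mathcal E(g)$. Returning to Lemma 2, we obtain for every $\sigma\le am$

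$$f(am)\,\mathrm{Var}(g)\le C\mathcal E(g),\qquad\mathbb E\,\tilde g^2(N_A+N_B)\le C\rho(\sigma)\mathcal E(g).\tag{15}$$

Now choose $\sigma=\sigma_H:=am/\sqrt{1+H/c}$ in Equation (14). Equations (10), (11), and (15) give

$$\tau_H(P)\le\frac1{\varepsilon+c}+\frac Cm\Big[\sqrt{1+H/c}+\frac Hn\Big].\tag{16}$$

This is the upper bound in Equation (6). Replacing $H/n$ by a logarithm requires two more lemmas.

**The cost of a weak direction.** The next lemma rescales the Gaussian log-Sobolev inequality and then localizes it.

**Lemma 3.** *For the standard Gaussian measure $\gamma$ on $\mathbb R^\nu$ and $0<\phi\le1$,*

$$J_H(g)\le4\phi\,\mathbb E\|\nabla g\|^2+\mathbb E\,g^2\big[4\nu\log(e/\phi)+5\min(H,\|x\|^2)\big].$$

*Proof.* Let $\gamma_\phi=\mathcal N(0,\phi I)$ and $z=1/\phi-1$. The log-Sobolev inequality for $\gamma_\phi$, applied to $g\,(d\gamma/d\gamma_\phi)^{1/2}$, reads

$$\mathrm{Ent}_\gamma(g^2)+\tfrac12\mathbb E\,g^2\big[\nu\log\phi+z\|x\|^2\big]\le2\phi\,\mathbb E\|\nabla g+\tfrac z2gx\|^2 .$$

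Expand and use $2\mathbb E\,g\langle x,\nabla g\rangle=\mathbb E\,g^2(\|x\|^2-\nu)$. The net coefficient of $\mathbb E\,g^2\|x\|^2$ on the right is $(1-\phi)/2$, so

$$\mathrm{Ent}_\gamma(g^2)\le2\phi\,\mathbb E\|\nabla g\|^2+\tfrac12\mathbb E\,g^2\big[\|x\|^2+\nu\log(1/\phi)\big].\tag{17}$$

This settles $H=\infty$. For finite $H$, set $\vartheta=\min\{(\|x\|-\sqrt H)_+,\pi/2\}$. By (F3) and (F4),

$$J_H(g)\le\mathrm{Ent}(g^2\cos^2\vartheta)+H\,\mathbb E\,g^2\sin^2\vartheta.$$

Apply Equation (17) to $g\cos\vartheta$, using $\|\nabla(g\cos\vartheta)\|^2\le2\|\nabla g\|^2+2g^2$. The claim follows because $\|x\|^2\le9H$ where $\cos\vartheta\ne0$, and $H\le\|x\|^2$ where $\sin\vartheta\ne0$. □

**Large singular values.** Let $\Pi$ be the spectral projection of $S$ onto $[0,\sigma)$. Call an index $j$ *trapped* if $\|\Pi v_j\|^2\ge1/2$. Let $\mathcal I$ be the set of untrapped indices with $t_j\ge128n$, and put

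$$\Gamma_\sigma=\sum_{j\text{ trapped}}G(t_j),\qquad\Delta_\sigma=\sum_{j\in\mathcal I}t_j .$$

**Lemma 4.** *If $\mathbb Eg=0$ and $0<\sigma\le am$, then*

$$\mathbb E\,g^2\Delta_\sigma\le\frac C{f(\sigma)}\mathcal E(g),\qquad\mathbb E\,g^2\Gamma_\sigma\le\frac{C\sigma}{m^2}\mathcal E(g).$$

*The same bounds hold when $B$ and $A^\top$ are interchanged, keeping the numbers $m$ and $n$ in the definitions and bounds unchanged.*

*Proof.* Condition on $B$ and $\Pi A$. Then $A^\circ=(I-\Pi)A$ is standard Gaussian on a subspace of matrices. Let $\Psi$ be its distance to the operator-norm ball of radius $4\sqrt n$ in this subspace. The ball has probability at least $1/2$, since $\mathbb E\|A^\circ\|_{\rm op}\le\sqrt r+\sqrt n$.

For any set $\mathcal K$, a standard Gaussian vector satisfies $\mathbb E\,e^{\operatorname{dist}(x,\mathcal K)^2/4}\le1/\gamma(\mathcal K)$ (Maurey, 1991). Hence $\mathbb Ee^{\Psi^2/4}\le2$. Apply the entropy inequality $\mathbb E\,g^2u\le\mathrm{Ent}(g^2)+\mathbb Eg^2\log\mathbb Ee^u$ and (F1) conditionally, and then average. By Equation (15),

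$$\mathbb E\,g^2\Psi^2\le8\,\mathbb E\|(I-\Pi)\nabla_Ag\|^2+4\,\mathbb Eg^2\le C\mathcal E(g)/f(\sigma).$$

Let $R$ project onto the right singular vectors of $A$ indexed by $\mathcal I$. Then

$$\tfrac12\Delta_\sigma\le\sum_{j\in\mathcal I}t_j\|(I-\Pi)v_j\|^2=\|A^\circ R\|^2\le2\Psi^2+32n|\mathcal I|\le2\Psi^2+\tfrac14\Delta_\sigma .$$

Thus $\Delta_\sigma\le8\Psi^2$, which proves the first bound.

For the second, fix $j$. Condition on $A$, on the vectors $Bv_l$ for $l\ne j$, and on the component of $Bv_j$ in their span. The remaining component $y$ is standard Gaussian in dimension $\nu=m-r+1$, and

$$\max(5,3m/4)\le\nu\le n.\tag{18}$$

The Schur complement formula gives $\|y\|^{-2}=v_j^\top S^{-1}v_j$. Hence $\|y\|^2\le2\sigma$ whenever $j$ is trapped.

Since $\kappa\le\nu/24$, Lemma 1 applies to the single column $y$, with $W=1$ and $b=2am$. Using $\omega_b(s)\le\chi_b(s)/s$ and $\chi_b(\nu/8)\le(32a)^\kappa=n^{-5}$, it gives

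$$64\,\mathbb E_y\|(\nabla_Bg)v_j\|^2\ge\mathbb E_y\,g^2\Big[\frac{3m^2}{16\sigma}\mathbf 1_{j\text{ trapped}}-8n^{-4}\Big].$$

Multiply by $G(t_j)\le2f(t_j)$, average, and sum over $j$:

$$\mathbb E\,g^2\Gamma_\sigma\le\frac{700\sigma}{m^2}\Big[\mathcal E(g)+n^{-4}\,\mathbb E\,g^2\operatorname{tr}G(T)\Big].\tag{19}$$

Since $G(t)\le w_B(1+t/(am))$, we have $\operatorname{tr}G(T)\le\Gamma_{am}+Cw_B(n+\Delta_{am})$. The first bound and Equation (15) now imply

$$\mathbb E\,g^2\operatorname{tr}G(T)\le\mathbb E\,g^2\Gamma_{am}+Cn\,\mathcal E(g).$$

Insert Equation (19) at $\sigma=am$. The left side is finite and reappears with coefficient $700a/(mn^4)<1/2$, so it is at most $Cn\,\mathcal E(g)$. Equation (19) then proves the second bound for every $\sigma$.

After interchanging the factors, the operator-norm estimate still holds, and $\nu=n-r+1$ still satisfies Equation (18). The argument is otherwise unchanged. □

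**The second bound.** Assume $\varepsilon>0$, $H/c<\infty$, and $H\ge n\Lambda$, where $\Lambda=\log(e+m/\varepsilon)$. Let $\mathbb Eg=0$.

Given $B$, apply (F2) to $A=\Pi A+(I-\Pi)A$. Use (F1) on the second block. On the first, use Lemma 3 with $\nu=nN_B$ and $\phi=\varepsilon/f(\sigma)$. Since $\phi\Pi+(I-\Pi)\preceq f(S)/f(\sigma)$ and $\log(e/\phi)\le2\Lambda$,

$$\mathbb EJ_H^{(A)}(g)\le\frac{4\mathcal E(g)}{f(\sigma)}+\mathbb E\,g^2\big[8n\Lambda N_B+5\min(H,\|\Pi A\|^2)\big].$$

We have $\|\Pi A\|^2=\sum_jt_j\|\Pi v_j\|^2$ and $\sum_j\|\Pi v_j\|^2=N_B$. The function $\min(H,\cdot)$ is subadditive and is bounded by $(1+H/c)G$. Therefore

$$\min(H,\|\Pi A\|^2)\le128nN_B+\Delta_\sigma+(1+H/c)\Gamma_\sigma .$$

The same estimates hold for the $B$ block, whose weak subspace has dimension $mN_A\le nN_A$. Combining (F2), Equation (15), and Lemma 4 gives

$$J_H(g)\le C\Big[\frac1{f(\sigma)}+n\Lambda\rho(\sigma)+\frac{(1+H/c)\sigma}{m^2}\Big]\mathcal E(g).$$

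By (F5) and Equation (15), this also holds for uncentered $g$. Equation (11) and $n\Lambda\le H$ give $n\Lambda\rho(\sigma)\le(H/c)\sigma/m^2+2\Lambda/m$. Choosing $\sigma=\sigma_H$ yields

$$\tau_H(P)\le C\Big[\frac1c+\frac{\sqrt{1+H/c}+\Lambda}m\Big].\tag{20}$$

**Combining the bounds.** By (F1), $\tau_H(P)\le1/\varepsilon$ in all cases. If $H=\infty$ and either $c<\infty$ or $\varepsilon=0$, this already equals $\Theta_H$. In the other cases, combine it with Equation (16) when $H<n\Lambda$ and with Equation (20) when $H\ge n\Lambda$. This proves $\tau_H(P)\le C\Theta_H$. □

### A.5 Proof of Theorem 2: lower bounds

This subsection does not use Equation (4). It suffices to prove $\tau_H(P)\ge C^{-1}\min(1/\varepsilon,X_i)$ for each of

$$X_1=\frac1c+\frac1m,\qquad X_2=\frac{\sqrt{H/c}}m,\qquad X_3=\frac{\min(\Lambda,H/n)}m .$$

All test functions below are smooth and square integrable with finite energy, so they lie in the form domain. They depend only on the first column $x$ of $B$ and the first row $y$ of $A$. Concavity gives $f(S)_{11}\le f(S_{11})$, and likewise for $T$. Thus

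$$\mathcal E(g)\le\mathbb E\big[f(\|x\|^2)\|\nabla_yg\|^2+f(\|y\|^2)\|\nabla_xg\|^2\big].\tag{21}$$

**Typical states.** For bounded $g$, the expansion $J_H(1+\eta g)=\eta^2\mathrm{Var}(g)+o(\eta^2)$ shows that $\tau_H\ge\tau_1$. Testing $\tau_1$ with $g=y_1$ gives

$$\tau_H(P)\ge\frac1{f(m)}\ge\frac1{\varepsilon+\min(m,c)}.$$

This handles $X_1$ and the lower bound in Equation (6). If $\varepsilon\ge\min(m,c)$, it handles every $X_i$. We therefore assume $\varepsilon<\min(m,c)$.

For the remaining terms, let $\|g\|_2=1$ and $\|g\|_1\le e^{-z/2}$. Hölder's inequality gives $\|g\|_p^2\le e^{-z/H}$. Since $2-p\le2/H$,

$$J_H(g)\ge\tfrac14\min(z,H),\tag{22}$$

and this persists at $H=\infty$.

**One small and one large factor.** Suppose $c<\infty$, as otherwise $X_2=0$. For $0<u\le1$, let $g^2$ be the density of $\mathcal N(0,uI_m)\otimes\mathcal N(\mu,I_n)$ relative to the standard Gaussian law of $(x,y)$. Then $\|g\|_1\le e^{-\|\mu\|^2/8}$, and Equation (21) gives

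$$\mathcal E(g)\le(\varepsilon+mu)\frac{\|\mu\|^2}4+\frac{(\varepsilon+c)m}{4u}.$$

- If $H<c$, then $X_2\le X_1$, and there is nothing more to prove.
- If $c\le H<\infty$, take $\|\mu\|^2=4H$ and $u=\sqrt{c/H}$. Equation (22) gives $J_H(g)\ge H/4$, while $\mathcal E(g)\le H(\varepsilon+2/X_2)$.
- If $H=\infty$, use $J_\infty(g)\ge\|\mu\|^2/4$. Letting $\|\mu\|\to\infty$ and then $u\to0$ gives $\tau_\infty(P)\ge1/\varepsilon$.

The last argument is valid for every $\varepsilon\ge0$, so it also proves the final assertion of the theorem.

**Joint collapse.** Fix a finite $b$ with $0<b\le\min(\Lambda,H/n)$, and put $u=e^{-b}/4$. Then $\varepsilon/u\le4(e\varepsilon+m)\le16m$. Let $g^2$ be the relative density of $\mathcal N(0,uI_{m+n})$. We have

$$\|g\|_1=\Big(\frac{2\sqrt u}{1+u}\Big)^{(m+n)/2}\le e^{-nb/4},\qquad\mathcal E(g)\le\frac{(\varepsilon+mu)n+(\varepsilon+nu)m}{4u}\le9mn .$$

Equation (22) gives $J_H(g)\ge nb/8$, so $\tau_H(P)\ge b/(72m)$. Taking the supremum over $b$ handles $X_3$. □

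### A.6 Warm starts and dependence on temperature

*Proof of Corollary 1.* The inequality $\log h\le H(h^{1/H}-1)$ gives $\mathrm{KL}\le D_H$. For a reverse bound, write $D_H=\mathbb E_\pi\Phi(h)$ with

$$\Phi(h)=H(h^{1+1/H}-1)-(H+1)(h-1).$$

Here $\Phi(1)=\Phi'(1)=0$, and $\Phi''(h)\le2e/h$ on $(0,e^H]$. Hence $\Phi(h)\le2e(h\log h-h+1)$ on that interval, so $D_H(q_0\|\pi)\le2e\,\mathrm{KL}(q_0\|\pi)$. Equations (3) and (5) now give Equation (7).

For the Gaussian start, $\lambda s_0^2\le\frac12$ implies

$$\frac\lambda2\|\theta\|^2\le\frac{\|\theta-\widehat\theta\|^2}{2s_0^2}+\lambda\|\widehat\theta\|^2.$$

Thus $\log(dq_0/dP)\le\frac d2\log\frac1{\lambda s_0^2}+\lambda\|\widehat\theta\|^2$. Finally, $\lambda\|\widehat\theta\|^2\le2U(0)\le2\beta$ and $dP/d\pi\le e^\beta$. □

*Proof of Proposition 1.* We use the layered construction familiar from homogenization. Rescale to $\lambda=1$, and let $\xi=(BA)_{11}$ in one layer. Under $P$, the variable $\xi$ has a density, mean zero, and variance $r$. Also $\mathbb E_P\|\nabla\xi\|^2=2r$.

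Choose a smooth $1$-periodic function $R_0$ with values in $[0,1]$, equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac12,\frac56]$. Choose a smooth $1$-periodic function $0\le\varphi\le4$ of mean one, supported in $[0,\frac13]$ modulo $1$. Set

$$\widehat R=R_0(N\xi),\qquad g=\int_0^\xi\varphi(Ns)\,ds .$$

The gradient of $g$ vanishes unless $\widehat R=1$, so the energy under $\pi$ satisfies $Z\mathcal E(g)\le32r(\varepsilon+c)e^{-\beta}$. Also $|g-\xi|\le4/N$. As $N\to\infty$, the Riemann–Lebesgue lemma for periodic functions, applied to the weights $1$, $\xi$, and $\xi^2$, gives

$$Z\,\mathrm{Var}_\pi(g)\ge\inf_{b\in\mathbb R}\mathbb E_P\Big[(g-b)^2\,\mathbf 1\{N\xi\bmod1\in[\tfrac12,\tfrac56]\}\Big]\longrightarrow\frac r3 .$$

The ratio of these two bounds proves the proposition. □
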